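# The exact cost of fixed precision MCMC estimation from a cold start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niemiro and Pokarowski estimate a product $u=\theta_1\cdots\theta_k$ of stationary means of $[0,1]$-valued functions. They assume that $\theta_j\ge\theta_*$, that the initial states have stationary mass at least $\pi_*$, and that the chains, possibly nonreversible, have second singular value at most $\lambda$. We find the least number of steps with which an algorithm that simulates runs of these chains can guarantee $\mathbb P(|\hat u/u-1|\le\varepsilon)\ge1-\alpha$. For fixed $\lambda,\theta_*,\alpha$, as $\pi_*\to0$ and $k/\varepsilon\to\infty$ with $\varepsilon$ bounded away from 1, it is asymptotic to
$$k\,\frac{\ln(1/\pi_*)}{2\ln(1/\lambda)}+k^2\,\frac{1+\lambda}{1-\lambda}\,\frac{1-\theta_*}{\theta_*}\left(\frac{\Phi^{-1}(1-\alpha/2)}{\operatorname{artanh}\varepsilon}\right)^2 .$$
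For linear estimates of a single mean we also determine, to within 23 relaxation times, the run length needed for worst-case root mean square error $\varepsilon\le1/4$ when $\pi_*\le1/2$. The optimal burn-in gets shorter as the required precision gets higher. The proofs use nonreversible examples and a new bound on the mean square error, in which the initial distribution enters only at order $n^{-3}$.

## 0 Introduction

Approximate counting is usually reduced to estimating a product of $k$ expectations, each with its own Markov chain. Every chain starts at a fixed state, whose stationary probability may be tiny. The cost therefore has two parts, burn-in and sampling. Often $k$ and $\ln(1/\pi_*)$ both grow linearly with the size of the problem, and then neither part is negligible.

Put $\rho=1/(1-\lambda)$. Niemiro and Pokarowski [11] show that a median of $m$ products of averages has relative precision $\varepsilon$ with probability $1-\alpha$. Here $m$ is odd and at least about $2.3\ln(1/2\alpha)$. Each of the $km$ runs discards $\frac12\rho\ln(\theta_*/\pi_*)$ steps and averages over about $16.7\rho k(1+\varepsilon^2)/(\theta_*\varepsilon^2)$ further steps. Their proof rests on bounds for the bias and the mean square error (MSE) of nonreversible chains. We ask how far each of these three results can be improved.

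Our Main Theorem gives the minimax cost under their assumptions, with sharp constants in both parts. For instance, take $\alpha=0.05$, $\rho$ large, and $\theta_*,\varepsilon$ small. Asymptotically, the total burn-in of [11] can then be divided by 7 and the sampling cost by about 15. No choice of runs and estimate does better, even an adaptive one. The optimum uses one run per factor and no median.

The bias bound of [11], which goes back to Fill [4], cannot be improved. For every $\lambda$, every time and every mean $\theta>\pi_*$, some chain attains the smaller of that bound and the trivial bound $1-\theta$ (Theorem 2.2).

The MSE bound can be improved. Let $\chi$ be the chi-square distance from stationarity when averaging begins. The remainder in [11, Corollary 2.11] is of order $\rho^2(1+\chi)/n^2$. Rudolf's bounds [15] likewise contain a norm of the initial density at order $n^{-2}$; see [8] for another approach. The burn-in recommended in [11, 12, 15] accordingly does not depend on the precision. For $0\le f\le1$ we obtain the remainder $3\rho^2/n^2+5\rho^3\chi^2/n^3$ (Theorem 2.5). The reason is that a chain with a large initial bias must have less than the largest possible asymptotic variance. Consequently the minimax burn-in for root MSE $\varepsilon$ is $\ln_+(\varepsilon^2/\pi_*)/(2\ln(1/\lambda))+O(\rho)$ (Theorem 2.8). The saving is of lower order than the total cost, but it determines that cost up to $O(\rho)$.

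Lower bounds up to constant factors are known for a single mean, with independent samples [2] and with random walks [1]. Efficiency of the sample average for one fixed chain is due to Penev [13] and Greenwood and Wefelmeyer [6]. The extremal role of two-state chains appears in León and Perron [9]; see also [3]. Our lower bounds need chains that are extremal for burn-in and variance at once. We build them from the time reversal of the winning streak chain of Lovász and Winkler [10]. The upper bound uses Quenouille's half-sample correction [14] and the martingale approximation of Gordin and Lifšic [5].

The Main Theorem is asymptotic, unlike the result of [11], while the bounds of Section 2 are explicit. Our examples are nonreversible, and we claim no optimality within the class of reversible chains.

Section 1 describes the model and states the Main Theorem. Section 2 treats a single chain, and Section 3 collects two lemmas on total variation. The Main Theorem is proved in Section 4.

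## 1 Main result

Let $P$ be a transition matrix on a finite set, with a positive stationary distribution $\pi$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2_\pi$. The second singular value of $P$ is at most $\lambda\in(0,1)$ if
$$\|P\varphi\|\le\lambda\|\varphi\|\quad\text{whenever }\pi\varphi=0.\tag{1.1}$$
Such a chain is irreducible and aperiodic.

An *instance* consists of $k$ triples $(P_j,x_j,f_j)$ such that $P_j$ satisfies (1.1), $\pi_j(x_j)\ge\pi_*$, $0\le f_j\le1$ and $\theta_j=\pi_jf_j\ge\theta_*$. These are the assumptions of [11].

An *algorithm* knows the parameters but not the matrices. It may open any number of runs of chain $j$, each beginning at $x_j$. A *step* prolongs one run by one transition and reveals the new state and its value of $f_j$. All choices may be randomized and may depend on what has been seen. Let $N_{\rm opt}$ be the least $N$ such that some algorithm making at most $N$ steps satisfies $\mathbb P(|\hat u/u-1|\le\varepsilon)\ge1-\alpha$ on every instance.

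A *branching algorithm* may also make a step from any state it has already seen.

The following estimate turns out to be optimal. Run chain $j$ once, discard $t$ states and keep the next $n$, where $n$ is even. Let $Y_j'$ and $Y_j''$ be the averages of $f_j$ over the two halves of the kept part, and let $Y_j=(Y_j'+Y_j'')/2$. Put
$$\hat u=\sqrt{1-\varepsilon^2}\,\prod_{j=1}^k\frac{Y_j^2}{\sqrt{Y_j'Y_j''}},\tag{1.2}$$
with $\hat u=1$ if a denominator vanishes.

Let $\Phi$ be the standard normal distribution function, $z=\Phi^{-1}(1-\alpha/2)$ and $\tilde\varepsilon=\operatorname{artanh}\varepsilon$. Define
$$T=\frac{\ln(1/\pi_*)}{2\ln(1/\lambda)},\qquad B=\frac{1+\lambda}{1-\lambda}\cdot\frac{1-\theta_*}{\theta_*},\qquad S=\frac{k^2Bz^2}{\tilde\varepsilon^2}.$$

**Main Theorem.** *Fix $\lambda,\theta_*\in(0,1)$ and $\alpha\in(0,1/2)$. Let $k,\varepsilon,\pi_*$ vary so that $\pi_*\to0$, $k/\varepsilon\to\infty$ and $\limsup\varepsilon<1$. Then*
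$$N_{\rm opt}=(1+o(1))\,(kT+S),$$
*and the estimate (1.2), with suitable $t$ and $n$, attains this cost. If $\theta_*=1/2$, the same formula holds when branching algorithms are allowed.*

The number $k$ may stay fixed, and no relation between $kT$ and $S$ is assumed. Branching can reduce the variance for rare events [16], and we do not determine its optimal constant when $\theta_*\ne1/2$.

## 2 Bias and MSE after a cold start

In this section $X_0,X_1,\dots$ is one chain satisfying (1.1), and $0\le f\le1$. We write $\theta=\pi f$, $g=f-\theta$ and $\sigma=\|g\|$, so that $\sigma^2\le\theta(1-\theta)\le1/4$. No lower bound on $\theta$ is assumed. Let
$$\chi_t^2=\sum_y\frac{(\mathbb P(X_t=y)-\pi(y))^2}{\pi(y)} .$$
If $X_0=x$, then $\chi_0^2=1/\pi(x)-1$. By [11, Theorem 2.3], for every function $\varphi$,
$$\chi_t\le\lambda^t\chi_0,\qquad|\mathbb E\varphi(X_t)-\pi\varphi|\le\chi_t\|\varphi-\pi\varphi\|\le\chi_t\|\varphi\|.\tag{2.1}$$

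### 2.1 Bias

**2.2 Theorem.** *Let $t\ge1$, $0<\pi_*<\theta<1$ and $\chi=\lambda^t\sqrt{1/\pi_*-1}$. Consider all finite chains satisfying (1.1), all initial states with $\pi(x)\ge\pi_*$, and all $0\le f\le1$ with mean $\theta$. The maximum of $\mathbb Ef(X_t)-\theta$ equals*
$$\min\{1-\theta,\ \chi\sqrt{\theta(1-\theta)}\}.$$

*Proof.* The upper bound follows from (2.1). For the example, define $\lambda_1\in(0,1)$ and a distribution function $(F_i)$ on $\mathbb Z$ by
$$\frac{F_i}{1-F_i}=\lambda_1^{-2i}\frac{\pi_*}{1-\pi_*},\qquad F_t=\theta.$$
Let $\pi(i)=F_i-F_{i-1}$. The ratio $\gamma_i=F_i/F_{i+1}=\lambda_1^2+(1-\lambda_1^2)F_i$ increases to 1. Hence
$$\pi(i)Q(i,j)=\pi(j)\big[\gamma_i\mathbf 1\{j\le i+1\}-\gamma_{i-1}\mathbf 1\{j\le i\}\big]$$
defines a nonnegative kernel. Summing over $j$ shows that $Q$ is stochastic. Sums over $i$ telescope, so $\pi$ is stationary and the adjoint satisfies $Q^*\mathbf 1_{\le i}=\gamma_i\mathbf 1_{\le i+1}$.

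Put $v_i=(\mathbf 1_{\le i}-F_i)/\sqrt{F_i(1-F_i)}$. Direct computation gives
$$Q^*v_i=\lambda_1v_{i+1},\qquad\langle v_i,v_j\rangle=\lambda_1^{|i-j|}.$$
This Gram matrix is invariant under shifts, and the $v_i$ span a dense subspace of the centred functions. Thus $Q^*/\lambda_1$ is an isometry on centred functions, and $Q$ has norm $\lambda_1$ there.

Merge $\{i\le0\}$ into one state $x$ and $\{i>t\}$ into another, averaging the transition probabilities with weights $\pi$. The resulting finite matrix $P_1$ is a compression of $Q$, so its second singular value is at most $\lambda_1$. It still carries $\pi(\cdot\mid\le i)$ to $\pi(\cdot\mid\le i+1)$ for $0\le i<t$. We have $\pi(x)=\pi_*$, and for $f=\mathbf 1_{\le t}$ the bias at time $t$ is $1-\theta$.

If $\lambda_1\le\lambda$, we are done. Otherwise use $P_1$ with probability $\lambda/\lambda_1$ and draw from $\pi$ with the remaining probability. This chain satisfies (1.1), and its bias is $(\lambda/\lambda_1)^t(1-\theta)=\chi\sqrt{\theta(1-\theta)}$. ∎

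Maximizing over $\theta$ gives the exact form of Fill's bound. The maximum is at $\theta=1/2$ if $\chi\le1$, and at $\theta=1/(1+\chi^2)$ otherwise.

**2.3 Corollary.** *Let $\pi_*<1/2$ and $t\ge1$. Over the same chains and initial states, the largest total variation distance from stationarity at time $t$ is $\chi/2$ if $\chi\le1$, and $\chi^2/(1+\chi^2)$ if $\chi\ge1$.*

### 2.2 Mean square error

Let $H=\sum_{i\ge0}P^ig$, so that $PH=H-g$ and $\|H\|\le\rho\sigma$. If $Pg=\lambda g$, then $H=\rho g$. In general put $R=H-\rho g$. The asymptotic variance is
$$\tau^2=\|H\|^2-\|PH\|^2=(2\rho-1)\sigma^2+2\langle g,R\rangle .$$
Note that $2\rho-1=(1+\lambda)/(1-\lambda)$. The next lemma is a stability version of the bound $\tau^2\le(2\rho-1)\sigma^2$.

**2.4 Lemma.** *We have $\langle g,R\rangle\le-\|R\|^2/\rho$.*

*Proof.* Since $PH=R+\lambda\rho g$, condition (1.1) gives $\|R+\lambda\rho g\|^2\le\lambda^2\|R+\rho g\|^2$. Expanding, we get $2\lambda\langle g,R\rangle\le-(1-\lambda^2)\|R\|^2$. Finally, $1-\lambda^2\ge2\lambda/\rho$. ∎

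Write $\bar f_{t,n}=\frac1n\sum_{i=t}^{t+n-1}f(X_i)$.

**2.5 Theorem.** *If (1.1) holds and $0\le f\le1$, then for every initial distribution*
$$\mathbb E(\bar f_{t,n}-\theta)^2\le\frac{1+\lambda}{1-\lambda}\cdot\frac{\theta(1-\theta)}n+\frac{3\rho^2}{n^2}+\frac{5\rho^3\chi_t^2}{n^3}.$$

*Proof.* We may take $t=0$. Write $\chi=\chi_0$, $r=\|R\|$ and $U=\sum_{i<n}g(X_i)$. Since $\mathbb EU=\mathbb EH(X_0)-\mathbb EH(X_n)$ and $H=\rho g+R$, inequality (2.1) gives
$$|\mathbb EU|\le\rho+2\chi r.$$
By the Markov property and the identity $\sum_{j<m}P^jg=H-P^mH$,
$$\mathbb EU^2=\sum_{i<n}\mathbb E\big[(2\rho-1)g^2+2gR-2g\,P^{n-i}H\big](X_i).$$
We bound the three sums in turn.

From $f^2\le f$ we get $g^2\le\theta(1-\theta)+(1-2\theta)g$. So the first sum is at most
$$n(2\rho-1)\theta(1-\theta)+2\rho(\rho+2\chi r).$$

By Lemma 2.4, (2.1) and $|g|\le1$, the second sum is at most $-2nr^2/\rho+2\rho\chi r$.

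Since $\|P^{n-i}H\|\le\lambda^{n-i}\rho\sigma$, the third sum is at most
$$2\sum_{i<n}(\sigma+\lambda^i\chi)\lambda^{n-i}\rho\sigma\le\tfrac12\rho^2+n\lambda^n\rho\chi .$$
With $y=n/\rho$ we have $\lambda^n\le e^{-y}\le y^{-3/2}$. Hence $n\lambda^n\rho\chi\le\rho^2\chi/\sqrt y\le\frac12\rho^2(1+\chi^2/y)$.

The terms containing $r$ add up to $6\rho\chi r-2nr^2/\rho\le\frac92\rho^3\chi^2/n$. Collecting all terms and dividing by $n^2$ completes the proof. ∎

### 2.3 The ladder chain

The remaining lower bounds use one construction. Its parameters are $\lambda_0\in(0,1)$, an integer $\ell\ge1$, a number $0<\delta\le\lambda_0^2$, and $a,b\in(0,1)$. The states are a *ladder* $\{0,\dots,\ell-1\}$ and a *core* $\{c_0,c_1\}$. Let $\nu$ be the distribution on the ladder with $\nu\{0,\dots,i\}=\lambda_0^{2(\ell-1-i)}$, and put $\kappa=(1-\lambda_0^2)\delta/(1-\delta)$. Note that $\kappa\le\lambda_0^2$. The transitions are as follows.

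- At 0 the chain stays with probability $\lambda_0^2$ and otherwise climbs one rung. From any other rung it climbs with probability 1.
- Climbing from rung $\ell-1$ leads to $c_0$ or $c_1$ with equal probabilities.
- From the core, with probability $\kappa$, the chain jumps to a rung drawn from $\nu$. Otherwise it makes a step of the two-state chain with probabilities $a$ for $c_0\to c_1$ and $b$ for $c_1\to c_0$.

We start at 0 and take $f=\mathbf 1_{\{c_1\}}$. Define
$$\mu=\frac{(1-\kappa)a+\kappa/2}{(1-\kappa)(a+b)+\kappa},\qquad\lambda'=(1-\kappa)(1-a-b),\qquad\psi=(f-\mu)\mathbf 1_{\rm core}.$$

**2.6 Lemma.** *(i) The stationary distribution is $\delta\nu$ on the ladder and $(1-\delta)(1-\mu,\mu)$ on the core. In particular $\pi(0)=\delta\lambda_0^{2(\ell-1)}$ and $\theta=(1-\delta)\mu$.*

*(ii) The second singular value is at most*
$$\max\{\lambda_0,|\lambda'|\}+|\tfrac12-\mu|\sqrt{\frac{\delta+\kappa^2}{(1-\delta)\mu(1-\mu)}}.$$

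*(iii) The probabilities $p_i=\mathbb P(X_i\in{\rm core})$ vanish for $i<\ell$, are positive for $i\ge\ell$, are nondecreasing, and do not exceed $1-\delta$.*

*Proof.* The restriction of $\nu P$ to the ladder is $\lambda_0^2\nu$. The inflow from the core is $(1-\delta)\kappa\nu=(1-\lambda_0^2)\delta\nu$. This gives stationarity on the ladder. The formula for $\mu$ solves the balance equation in the core, which proves (i).

Let $\varphi$ vanish on the core and put $m=\pi\varphi$. By Jensen's inequality on the ladder,
$$\|P\varphi\|^2\le\lambda_0^2\|\varphi\|^2+\frac{(1-\lambda_0^2)^2m^2}{1-\delta}\le\lambda_0^2\|\varphi\|^2+(1-\lambda_0^2)m^2 .$$
Thus $\operatorname{Var}_\pi P\varphi\le\lambda_0^2\operatorname{Var}_\pi\varphi$. Adding constants extends this to all functions that are constant on the core. These form a $P$-invariant subspace, whose orthogonal complement is spanned by $\psi$. Moreover
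$$P\psi=\lambda'\psi+(\tfrac12-\mu)\zeta,\tag{2.7}$$
where $\zeta=P(\cdot,{\rm core})$ on the ladder and $\zeta=-\kappa$ on the core. Since $\|\zeta\|^2\le\delta+\kappa^2$ and $\|\psi\|^2=(1-\delta)\mu(1-\mu)$, we obtain (ii).

By induction, for $i<\ell$ the law of $X_i$ is $\nu$ conditioned on $\{0,\dots,i\}$. From time $\ell-1$ on, its restriction to the ladder is a multiple of $\nu$. Therefore $p_{i+1}=1-\lambda_0^2+(\lambda_0^2-\kappa)p_i$ for $i\ge\ell-1$. This map is nondecreasing and has fixed point $1-\delta$, which gives (iii). ∎

### 2.4 Optimal burn-in

Call an estimate $\hat\theta$ *accurate* if $\mathbb E(\hat\theta-\theta)^2\le\varepsilon^2$ for every finite chain satisfying (1.1), every initial state with $\pi(x)\ge\pi_*$, and every $0\le f\le1$. With $\ln_+=\max(\ln,0)$, put
$$V=\frac{2\rho-1}4,\qquad n^\circ=\frac V{\varepsilon^2},\qquad t^\circ=\frac{\ln_+(\varepsilon^2/\pi_*)}{2\ln(1/\lambda)}.$$

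**2.8 Theorem.** *Let $0<\varepsilon\le1/4$ and $0<\pi_*\le1/2$.*

*(i) The average $\bar f_{t,n}$ with $t=\lceil t^\circ+2\rho\rceil$ and $n=\lceil n^\circ+14\rho\rceil$ is accurate, and $t+n\le t^\circ+n^\circ+18\rho$.*

*(ii) If $\sum_{i<N}w_if(X_i)$ is accurate for some fixed real weights $w_i$, then $N\ge t^\circ+n^\circ-5\rho$.*

*(iii) If $\bar f_{t,n}$ is accurate and $t+n\le t^\circ+n^\circ+18\rho$, then $|t-t^\circ|\le100\rho$.*

*Proof.* We use $\rho/4\le V\le\rho/2$ throughout.

In (i), inequality (2.1) gives $\chi_t^2\le e^{-4}\varepsilon^{-2}$, so $5\rho\chi_t^2/n\le20e^{-4}<1/2$. By Theorem 2.5 the MSE is at most
$$\frac Vn+\frac{7\rho^2}{2n^2}\le\frac Vn\Big(1+\frac{14\rho}n\Big)\le\frac V{n-14\rho}\le\varepsilon^2 .$$

For (ii), let $\ell=\lfloor t^\circ\rfloor$. If $\ell\ge1$, take the ladder chain with $\lambda_0=\lambda$ and $\delta=\lambda^2\varepsilon^2$. Since $\kappa<1-\lambda$, we can choose $a=b$ so that $\lambda'=\lambda$. Then $\mu=1/2$, condition (1.1) holds, $P\psi=\lambda\psi$, and $\pi(0)=\varepsilon^2\lambda^{2\ell}\ge\pi_*$.

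If $\ell=0$, take only the core, as a symmetric chain with second eigenvalue $\lambda$, and start it from the uniform distribution. An accurate estimate has MSE at most $\varepsilon^2$ from either state, hence also from this start. In this case set $\delta=0$ and $p_i=1$ for $i\ge0$.

In both cases, with the conventions $p_{-1}=0$ and $\psi(X_{-1})=0$, the variables $D_i=\psi(X_i)-\lambda\psi(X_{i-1})$ are orthogonal and $\mathbb ED_i^2=(p_i-\lambda^2p_{i-1})/4$. Put
$$W=\sum_{\ell\le i<N}\frac{p_i-\lambda p_{i-1}}{\mathbb ED_i^2}\,D_i .$$
Since $\psi(X_j)=\sum_{\ell\le i\le j}\lambda^{j-i}D_i$, we have $\mathbb EW\psi(X_j)=p_j$ for $j<N$.

Write $d=p_i-p_{i-1}\ge0$ and $p=p_{i-1}$. By the Cauchy–Schwarz inequality,
$$\frac{(d+(1-\lambda)p)^2}{d+(1-\lambda^2)p}\le d+\frac{1-\lambda}{1+\lambda}\,p\le d+\frac1{4V}.$$
Summing over $i$ gives $\mathbb EW^2\le J$, where $J=4+(N-\ell)_+/V$.

Now $f=\psi+\frac12\mathbf 1_{\rm core}$, and the bias of the estimate is $\beta=\frac12\big(\sum w_ip_i-(1-\delta)\big)$. Exchanging $c_0$ and $c_1$ preserves the law of the trajectory and changes the sign of $\psi$. So the contributions of $\psi$ and of $\frac12\mathbf 1_{\rm core}-\theta$ to the error are orthogonal. Applying the Cauchy–Schwarz inequality to $W$ and $\sum w_i\psi(X_i)$, we get
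$$\varepsilon^2\ge\frac{(1-\delta+2\beta)^2}J+\beta^2=\frac{(1-\delta)^2}{J+4}+\frac{J+4}J\Big(\beta+\frac{2(1-\delta)}{J+4}\Big)^2.\tag{2.9}$$
As $\delta\le\varepsilon^2$, this implies $J+4\ge\varepsilon^{-2}-2$, that is, $(N-\ell)_+\ge n^\circ-10V>0$. Since $\ell>t^\circ-1$ and $10V=5\rho-5/2$, part (ii) follows.

For (iii), first apply the same argument to the stationary two-state chain, for which the delay is irrelevant. It gives $n\ge n^\circ-5\rho$, so $t\le t^\circ+23\rho$.

For the other direction we may assume $\Delta=\ell-t>0$. Use the ladder chain with $N=t+n$. Then $N-\ell\le n^\circ+19\rho$ and $J+4\le\varepsilon^{-2}+84$. The first term on the right of (2.9) therefore lies between $\varepsilon^2-86\varepsilon^4$ and $\varepsilon^2$. Consequently
$$|\beta|\le\sqrt{86}\,\varepsilon^2+\frac{2\varepsilon^2}{1-\delta}\le12\varepsilon^2 .$$
Also $|\beta|\le\varepsilon\le1/4$.

By Lemma 2.6(iii), $|\beta|\ge\frac{15}{32}\min(\Delta,n)/n$. Hence $\Delta\le\frac{32}{15}|\beta|n\le\frac8{15}n$. Together with $n\le n^\circ+19\rho+\Delta$, this gives $n\le\frac{15}7(n^\circ+19\rho)$. Finally,
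$$\Delta\le\frac{384}7\,\varepsilon^2(n^\circ+19\rho)\le93\rho,$$
so $t\ge t^\circ-94\rho$. ∎

## 3 Total variation of shifts and of adaptive experiments

We write $d_{\rm TV}$ for the total variation distance.

**3.1 Lemma.** *Let $q$ be a compactly supported density with $\sqrt q$ Lipschitz, and let $\vartheta_1,\dots,\vartheta_r$ be independent with density $q$. There is a constant $C_q$ such that, for every $w>0$:*

*(i) the laws of $(\vartheta_j)_j$ and $(\vartheta_j+w/r)_j$ are at distance at most $C_qw/\sqrt r$;*

*(ii) the sum $\sum_j\vartheta_j$ falls in any given interval of length less than $w$ with probability at most $C_qw/\sqrt r$.*

*Proof.* The squared Hellinger distance between $q$ and its shift by $h$ is at most $h^2\int((\sqrt q)')^2$. It is subadditive over products and dominates $d_{\rm TV}^2$. This gives (i). For (ii), apply (i) to
$$\mathbb P\Big(c-w<\sum\vartheta_j\le c\Big)=\mathbb P\Big(\sum\vartheta_j\le c\Big)-\mathbb P\Big(\sum\vartheta_j+w\le c\Big).\qquad∎$$

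We use the martingale central limit theorem in the following form [7, Corollary 3.1 and the remarks after it]. Suppose that, in an array of martingale differences, the row sums of conditional variances tend in probability to a constant $v$, and the row sums of conditional fourth moments tend in probability to 0. Then the row sums converge in law to $N(0,v)$.

The next lemma is a standard consequence of this theorem.

**3.2 Lemma.** *Consider a sequence of experiments, each with a bounded number of observations and two hypotheses $\mathbb P,\mathbb Q$. Write $\ln(d\mathbb Q/d\mathbb P)=\sum_iL_i$, where $L_i$ is the conditional log-likelihood ratio of the $i$th observation. Suppose that $|L_i|\le\gamma$ with $\gamma\to0$, and that under $\mathbb P$*
$$\sum_i\mathbb E(L_i^2\mid{\rm past})\le d^2+o_P(1)$$
*for a constant $d>0$. Then $\limsup d_{\rm TV}(\mathbb P,\mathbb Q)\le2\Phi(d/2)-1$.*

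*Proof.* Fix $d'>d$. Append tosses of a coin with success probability $1/2$ under $\mathbb P$ and $1/2+\gamma/4$ under $\mathbb Q$, until the displayed sum reaches $d'^2$. This cannot decrease the distance, and the sum now tends to $d'^2$ in probability.

From $\mathbb E(e^{L_i}\mid{\rm past})=1$ we get $\mathbb E(L_i\mid{\rm past})=-(\frac12+O(\gamma))\,\mathbb E(L_i^2\mid{\rm past})$. By the martingale central limit theorem, $\sum L_i$ converges in law to $N(-d'^2/2,d'^2)$. Hence the distance, which equals $\mathbb E(1-e^{\sum L_i})_+$, tends to $2\Phi(d'/2)-1$. Let $d'\downarrow d$. ∎

## 4 Proof of the Main Theorem

Fix $\eta\in(0,1)$. Constants may depend on $\eta$ and on the fixed parameters, but not on the instance. Our assumptions imply that $\tilde\varepsilon$ is bounded, $\tilde\varepsilon/\sqrt k\to0$, $S/k\to\infty$ and $T\to\infty$.

### 4.1 Upper bound

Let $n$ be the least even integer with $n\ge(1+\eta)S/k$, and let
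$$t=\Big\lceil T+\frac{\ln(kn)}{\ln(1/\lambda)}\Big\rceil .$$
Then $n\to\infty$ and $k=O(n)$. The cost $k(t+n)$ is therefore eventually at most $kT+(1+2\eta)S$.

By (2.1), each chain has $\chi_t\le1/(kn)$. At the price of $1/n$ in probability, we may thus assume that all $k$ kept parts are stationary. We index them from time 0 and consider an arbitrary sequence of instances.

For each chain, $|P^ig|\le1$ and $\|P^ig\|\le\lambda^i$. So the $L^4_\pi$ norm of $P^ig$ is at most $\lambda^{i/2}$, and $H$ is uniformly bounded in $L^4_\pi$. The martingale differences $M_i=H(X_i)-PH(X_{i-1})$ have bounded fourth moments, and
$$\sum_{i<m}g(X_i)=\sum_{i=1}^mM_i+H(X_0)-H(X_m).\tag{4.1}$$

Put $\xi_j'=Y_j'/\theta_j-1$, $\xi_j''=Y_j''/\theta_j-1$ and $\xi_j=(\xi_j'+\xi_j'')/2$. By (4.1) and Burkholder's inequality, these variables have fourth moments $O(n^{-2})$. With probability $1-O(k/n^2)$, they are all at most $1/2$ in absolute value. On that event Taylor's formula gives
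$$\ln\frac{\hat u}u-\frac12\ln(1-\varepsilon^2)=\sum_j\xi_j-\frac12\sum_j\xi_j'\xi_j''+O\Big(\sum_j(|\xi_j'|^3+|\xi_j''|^3)\Big).\tag{4.2}$$

By (1.1), $\mathbb E\xi_j'\xi_j''=O(n^{-2})$. As the chains are independent, the second sum is $O_P(k/n^2+\sqrt k/n)$. The third sum is $O_P(kn^{-3/2})$. The boundary terms in (4.1) are centred and independent over $j$, so they contribute $O_P(\sqrt k/n)$ to the first sum. All these errors are $o_P(\sqrt{k/n})$. Thus $\sqrt{n/k}$ times the left side of (4.2) equals
$$\frac1{\sqrt{kn}}\sum_{j=1}^k\sum_{i=1}^n\frac{M_{j,i}}{\theta_j}+o_P(1).$$

The conditional variance of $M_i$ is $\Gamma(X_{i-1})$, where $\Gamma=P(H^2)-(PH)^2$. This function has mean $\tau^2$ and bounded norm. By (1.1), its average over $n$ steps has variance $O(1/n)$. So the conditional variances in the array above sum to $k^{-1}\sum_j\tau_j^2/\theta_j^2+o_P(1)$, and $\tau_j^2/\theta_j^2\le B$ by Lemma 2.4. Every subsequence therefore has a further subsequence along which the limit law is $N(0,B')$ for some $B'\le B$.

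The event $|\hat u/u-1|\le\varepsilon$ says exactly that the left side of (4.2) is at most $\tilde\varepsilon$ in absolute value. Since $\tilde\varepsilon\sqrt{n/k}\ge z\sqrt{(1+\eta)B}$, its probability has lower limit at least $2\Phi(z\sqrt{1+\eta})-1>1-\alpha$. The sequence of instances was arbitrary, so the guarantee eventually holds on all instances.

### 4.2 Lower bound

Suppose that, along a subsequence, some algorithm meets the guarantee with
$$N\le(1-\eta)^2(kT+S)\tag{4.3}$$
steps. We may assume that its output is positive.

*The instances.* We use ladder chains. Choose $\lambda_0<\lambda$ close to $\lambda$ and $\mu_0>\theta_*$ close to $\theta_*$. Put
$$\delta=\frac1{\ln(1/\pi_*)},\qquad\ell=1+\Big\lfloor\frac{\ln(\delta/\pi_*)}{2\ln(1/\lambda_0)}\Big\rfloor .$$
Then $\delta,\kappa\to0$ and $\pi(0)\ge\pi_*$. If $\lambda_0$ is close enough to $\lambda$, then eventually $\ell\ge(1-\eta)T$.

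Let $a_0=(1-\lambda_0)\mu_0$ and $b_0=(1-\lambda_0)(1-\mu_0)$. Vary the core along the curve
$$\frac a{1-a}=e^s\frac{a_0}{1-a_0},\qquad\frac b{1-b}=e^{-s}\frac{b_0}{1-b_0}.$$
The quantity $\vartheta=\ln\theta$ is a smooth function of $(\delta,s)$ near $(0,0)$, and $\partial\vartheta/\partial s=(1-\mu_0)(1+\lambda_0)$ at that point. So we can use $\vartheta$ as the parameter.

Let $I_\vartheta(y)$ be the Fisher information about $\vartheta$ in one step from the core state $y$. Thus
$$I_\vartheta(c_0)=(1-\kappa)a(1-a)\Big(\frac{\partial s}{\partial\vartheta}\Big)^2,\qquad I_\vartheta(c_1)=(1-\kappa)b(1-b)\Big(\frac{\partial s}{\partial\vartheta}\Big)^2 .$$
Let $\bar I_\vartheta=(1-\mu)I_\vartheta(c_0)+\mu I_\vartheta(c_1)$. At $\delta=s=0$,
$$\bar I_\vartheta=\frac{\mu_0(1-\mu_0)(1-\lambda_0^2)}{(1-\mu_0)^2(1+\lambda_0)^2}=\frac{\mu_0}{1-\mu_0}\cdot\frac{1-\lambda_0}{1+\lambda_0},$$
which is close to $1/B$.

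By continuity and Lemma 2.6, we can fix $\lambda_0$, $\mu_0$ and a compact interval $\Theta$ around $\ln\mu_0$ with the following properties. For all small $\delta$ and all $\vartheta\in\Theta$, the chain satisfies (1.1), $|\lambda'|\le\lambda$, $\theta\ge\theta_*$, and
$$\bar I_\vartheta\le(1+\eta)/B.\tag{4.4}$$
If $\theta_*=1/2$, then $a$ and $b$ are nearly equal, and we can also require $I_\vartheta(y)\le(1+\eta)/B$ for both core states.

Draw $\vartheta_1,\dots,\vartheta_k$ independently from a fixed density $q$ as in Lemma 3.1, supported in the interior of $\Theta$. Then $\ln u=\sum_j\vartheta_j$. Under this prior the algorithm succeeds with probability at least $1-\alpha$.

*Almost every ladder must be climbed.* Steps from ladder states do not depend on the parameters. Let $r$ be the number of chains whose core the algorithm never reaches. Given all its observations and random choices, the parameters of these $r$ chains are independent with density $q$, and independent of the other parameters. By Lemma 3.1(ii), the probability of succeeding with $r\ge\eta k$ is $O(\tilde\varepsilon/\sqrt k)=o(1)$.

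If $r<\eta k$, then at least $(1-\eta)k\ell\ge(1-\eta)^2kT$ steps are made from ladder states. By (4.3), at most $(1-\eta)^2S$ steps are made from core states. Stop the algorithm, with output 1, if it asks for more core steps than that. The stopped algorithm still succeeds with probability at least $1-\alpha-o(1)$.

*Reduction to two hypotheses.* Let $\mathbb P_\vartheta$ be the law of the record of the stopped algorithm under the parameter vector $\vartheta$. Put $w=2\tilde\varepsilon\sqrt{1+\eta}$ and $h=w/k$, so that $h\to0$. Let $Z=\ln\hat u-\sum_j\vartheta_j$ and $c=\ln(1+\varepsilon)$. The probability of success is at most
$$\mathbb P(Z\le c)-\mathbb P(Z+w\le c).$$

Let $\mathbb Q$ be the joint law in which $\vartheta$ is drawn from the prior and used to compute $Z$, but the chains are run with parameters $\vartheta_j+h$. By Lemma 3.1(i), $\mathbb Q(Z\le c)$ differs from $\mathbb P(Z+w\le c)$ by $O(w/\sqrt k)=o(1)$. Therefore
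$$1-\alpha\le\sup_\vartheta d_{\rm TV}(\mathbb P_\vartheta,\mathbb P_{\vartheta+h})+o(1),\tag{4.5}$$
where the supremum is over the support of the prior.

*The information collected.* Fix any sequence of such vectors $\vartheta$ and work under $\mathbb P_\vartheta$. A step from the core state $y$ of chain $j$ has log-likelihood ratio $O(h)$. Its conditional second moment is $(1+o(1))h^2I_{\vartheta_j}(y)$, uniformly. All other steps have log-likelihood ratio 0. We claim that
$$\sum_{\text{core steps}}I_{\vartheta_j}(y)\le(1-\eta)^2(1+\eta)\frac SB+o_P(S).\tag{4.6}$$
If $\theta_*=1/2$, this holds term by term, also for branching algorithms.

For general $\theta_*$ we use the fact that the steps form runs. On the two-point core, $I_{\vartheta_j}-\bar I_{\vartheta_j}$ is a bounded multiple of $\psi_j$. By (2.7), for a step $y\to y'$ from a core state,
$$(1-\lambda_j')\psi_j(y)=[\psi_j(y)-\psi_j(y')]+[\psi_j(y')-P_j\psi_j(y)]+O(\kappa).$$
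Sum this identity over the core steps, with bounded coefficients depending only on $j$. The second brackets are bounded martingale differences and contribute $O_P(\sqrt S)$. The last terms contribute $O(\kappa S)$.

The first brackets telescope along each uninterrupted stay of a run in the core. The number of stays is at most the number of runs that reach the core plus the number of jumps from core to ladder. This is at most
$$N/\ell+O_P(\kappa S)\le k+S/T+O_P(\kappa S)=o_P(S).$$
So replacing $I_{\vartheta_j}(y)$ by $\bar I_{\vartheta_j}$ changes the sum in (4.6) by $o_P(S)$, and (4.4) proves the claim.

Since $h^2S=4(1+\eta)Bz^2$, inequality (4.6) lets us apply Lemma 3.2 with $d=2z(1-\eta^2)$. Then (4.5) gives
$$1-\alpha\le2\Phi\big(z(1-\eta^2)\big)-1<1-\alpha,$$
a contradiction. Thus (4.3) eventually fails. Letting $\eta\to0$ in both bounds completes the proof. ∎

## References

[1] F. Chierichetti and S. Haddadan. On the complexity of sampling vertices uniformly from a graph. *Proc. ICALP*, 2018.

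[2] P. Dagum, R. Karp, M. Luby and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.* 29 (2000).

[3] J. Fan, B. Jiang and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *J. Mach. Learn. Res.* 22 (2021).

[4] J. A. Fill. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Ann. Appl. Probab.* 1 (1991).

[5] M. I. Gordin and B. A. Lifšic. The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.* 19 (1978).

[6] P. E. Greenwood and W. Wefelmeyer. Efficiency of empirical estimators for Markov chains. *Ann. Statist.* 23 (1995).

[7] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

[8] K. Łatuszyński, B. Miasojedow and W. Niemiro. Nonasymptotic bounds on the estimation error of MCMC algorithms. *Bernoulli* 19 (2013).

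[9] C. A. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* 14 (2004).

[10] L. Lovász and P. Winkler. Reversal of Markov chains and the forget time. *Combin. Probab. Comput.* 7 (1998).

[11] W. Niemiro and P. Pokarowski. Fixed precision MCMC estimation by median of products of averages. *J. Appl. Probab.* 46 (2009). Statements and their numbers are quoted from the preprint version.

[12] E. Novak and D. Rudolf. Computation of expectations by Markov chain Monte Carlo methods. arXiv:1311.1899.

[13] S. Penev. Efficient estimation of the stationary distribution for exponentially ergodic Markov chains. *J. Statist. Plann. Inference* 27 (1991).

[14] M. H. Quenouille. Approximate tests of correlation in time-series. *J. Roy. Statist. Soc. B* 11 (1949).

[15] D. Rudolf. Explicit error bounds for Markov chain Monte Carlo. *Dissertationes Math.* 485 (2012). arXiv:1108.3201.

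[16] R. J. Webber, D. Aristoff and G. Simpson. A splitting method to reduce MCMC variance. arXiv:2011.13899.
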